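# DIMENSION AND HEREDITARY INDECOMPOSABILITY OF TYPICAL SOLUTION SETS FOR PERTURBED GENERALIZED VECTOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We describe the solution set of a vector variational inequality, within a fixed ball, under a typical continuous perturbation in the sense of Baire category. For unconstrained single-valued problems with $m\ge2$ criteria in $\mathbb R^n$, this set is hereditarily indecomposable for every continuous mapping if and only if $n\ge 2m-2$, or $n=2m-3$ and $m$ is odd. If $m\le n$, it contains no arc. If moreover the problem is coercive and the perturbation is small, it has dimension $m-1$, and for $m=2$ it contains a pseudo-arc. We also treat completely upper semi-continuous mappings with compact convex values on an infinite dimensional separable reflexive space with a smooth norm. Once the constraint set is enlarged by a ball, the typical solution set is hereditarily indecomposable in the weak topology.

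**Key words:** *perturbed generalized vector variational inequalities, typical solution set, hereditarily indecomposable continuum, pseudo-arc, coercivity conditions*

**Mathematics Subject Classification:** *49J40; 54F15; 54E52*

## 1 Introduction

Let $X$ be a real separable reflexive Banach space and $K\subset X$ a nonempty closed convex set. Let $Y\neq\{0\}$ be a real Banach space ordered by a closed convex pointed cone $C$ with $\operatorname{int}C\ne\emptyset$. Write $L_c(X,Y)$ for the space of completely continuous (here, compact) linear operators. Throughout, $F:K\to2^{L_c(X,Y)}$ has nonempty compact convex values and is completely upper semi-continuous, that is, upper semi-continuous from the weak topology to the norm topology. Our subject is the problem

$$GVVI(F,K)\qquad\text{find }x\in K\text{ and }\xi\in F(x)\text{ such that }\langle\xi,y-x\rangle\notin-\operatorname{int}C,\quad\forall y\in K.$$

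For single-valued $F$, $Y=\mathbb R^m$ and $C=\mathbb R^m_+$, this is the vector variational inequality of Giannessi [6] with $m$ criteria. If also $K=X=\mathbb R^n$, then $x$ is a solution exactly when $0$ lies in the convex hull of the rows of the matrix $F(x)$.

Solvability of perturbed scalar problems under coercivity was studied by Li and He [15], Wang [24] and Luo [17]. Liu, Fang and Hu [16] treated the vector case. They perturb $F$ by a small completely continuous mapping or along a direction, enlarge $K$ to $K^\delta=K+\bar{\mathbf B}_\delta$, and obtain solutions in a fixed ball. With several criteria one expects a continuum of solutions, along which one criterion is traded against another. This suggests a question: *what does the solution set look like for a typical perturbation, and can one move continuously inside it?*

The known structure theorems require monotonicity or regularity. Solution sets are path-connected for strongly monotone Lipschitz problems [13] and semi-algebraic for polynomial problems [10]. Generic smooth multiobjective problems have stratified Pareto sets [21, 4], and strongly convex problems are studied in [8]. To our knowledge, the question has not been considered for the merely continuous perturbations of [16]. We find that the typical solution set can have the expected dimension while containing no arc at all. In the following summary, solution sets are intersected with a fixed ball and carry the weak topology.

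1. For unconstrained single-valued problems with $2\le m\le n$, the typical solution set contains no arc. Under coercivity and for small perturbations, it has dimension $m-1$, and for $m=2$ it contains a pseudo-arc joining solutions of the two scalar problems (Theorems 3.4 and 3.5, Corollary 3.8).
2. For unconstrained single-valued problems with $m\ge2$, it is hereditarily indecomposable for every $F$ if and only if $n\ge2m-2$, or $n=2m-3$ and $m$ is odd (Theorem 3.7).
3. If $X$ is infinite dimensional with a smooth norm, then on every $K^\delta$ it is hereditarily indecomposable, for set-valued $F$ and arbitrary $Y$. Under a uniform coercivity condition and for small perturbations, its dimension is at least $\dim Y-1$ (Corollary 4.3).

Our main tool is Bing's partition theorem [2]. Krasinkiewicz [12] and Levin [14] showed that typical real functions have hereditarily indecomposable level sets, and Song and Tymchatyn [22] treated maps into polyhedra. Those results concern preimages of points. A solution set is instead the preimage of a large set of operators, and item 2 shows that the conclusion can then fail.

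Section 2 collects the tools. Section 3 deals with perturbations of $F$, and Section 4 adds the perturbation of $K$.

## 2 Preliminaries

Fix $R>0$ such that $D=K\cap\bar{\mathbf B}_R$ is nonempty. With the weak topology, $D$ is compact, connected and metrizable; we fix a compatible metric. Let $\mathcal P$ be the Banach space of continuous mappings $p:D\to L_c(X,Y)$ with the supremum norm. Its closed balls about zero are the perturbation classes of [16, Section 3]. Put

$$S(p)=\{x\in D\mid x\text{ solves }GVVI(F+p,K)\}.$$

Whether $x\in S(p)$ depends only on the value $p(x)$. A property holds for *typical* $p$ if it holds on a residual set.

**Definition 2.1** (See [9, 19])**.** A *continuum* is a nonempty compact connected metric space. A compact metric space is *hereditarily indecomposable* if, whenever two continua in it meet, one contains the other. A continuum is *chainable* if for every $k$ it has a continuous map into $[0,1]$ whose fibers have diameter less than $1/k$.

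A hereditarily indecomposable space contains no arc, and hence no nonconstant path. We call a pair of intersecting continua a *$k$-fork* if each has a point at distance at least $1/k$ from the other. Thus a compact set is hereditarily indecomposable exactly when it contains no $k$-fork for any $k$. The $k$-forks in $D$ form a compact family in the Hausdorff metric. This device is standard; see [14, 23].

**Lemma 2.2** (See [2], [9, Theorem 3.1], [1], [12, 14])**.**

(i) *Any two disjoint closed subsets of a continuum have disjoint open neighborhoods $W_0,W_1$ such that the complement of $W_0\cup W_1$ is hereditarily indecomposable.*

(ii) *Every nondegenerate chainable hereditarily indecomposable continuum is homeomorphic to the pseudo-arc.*

(iii) *A typical continuous real function on a compact metric space has hereditarily indecomposable level sets.*

**Lemma 2.3** (A special case of [7, Theorem 4.1])**.** *Let $Z$ be a compact metric space with $\dim Z\le j$. Let $\psi:Z\to2^{\mathbb R^n}$ have closed graph, with each $\psi(x)$ contained in an affine subspace of dimension less than $n-j$. Then there are continuous maps $w:Z\to\mathbb R^n$ of arbitrarily small norm with $w(x)\notin\psi(x)$ for all $x$.*

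**Lemma 2.4** (The scalar case of [16, Theorem 3.3])**.** *If $G:D\to2^{X^*}$ is completely upper semi-continuous with nonempty compact convex values, then there are $x\in D$ and $g\in G(x)$ with $\langle g,y-x\rangle\ge0$ for all $y\in D$.*

We also use these standard facts about a compact metric space $Z$, where $\dim$ is the covering dimension [11, 19].

- The union of the components that meet a closed set is closed. If no component meets both of two closed sets, then $Z$ splits into two disjoint closed parts containing one set each.
- If $Z$ is a continuum, every component of a proper closed subset meets the boundary of that subset.
- $\dim Z$ is the supremum of the dimensions of the components.
- If $\dim Z\le j$, every map from a closed subset of $Z$ into the sphere $\mathbb S^j$ extends to $Z$.
- If the Hausdorff measure $\mathcal H^{j+1}(Z)$ is zero, then $\dim Z\le j$.

Fix $e\in\operatorname{int}C$ and put
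$$\Lambda=\{\lambda\in Y^*\mid\lambda\ge0\text{ on }C,\ \lambda(e)=1\}.$$
This set is convex, bounded and weak\* compact, and it separates the points of $Y$. Write $\lambda\xi$ for $\lambda\circ\xi$, and $y\otimes w$ for the operator $x\mapsto\langle w,x\rangle y$. Then $\lambda(e\otimes w)=w$ for $\lambda\in\Lambda$. Let $N_K(x)$ be the normal cone of $K$ at $x$. We call $\lambda\in\Lambda$ a *weight* of $x$ for $p$ if
$$-\lambda(\xi+p(x))\in N_K(x)\quad\text{for some }\xi\in F(x).$$
For a closed set $\Lambda'\subset\Lambda$, let $S_{\Lambda'}(p)$ consist of the points of $D$ having a weight in $\Lambda'$.

**Lemma 2.5.** *We have $S(p)=S_\Lambda(p)$. The triples $(p,x,\lambda)$ such that $\lambda$ is a weight of $x$ for $p$ form a closed subset of $\mathcal P\times D\times\Lambda$. The set*
$$\Gamma_p=\{\lambda(\xi+p(x))\mid\lambda\in\Lambda,\ x\in D,\ \xi\in F(x)\}$$
*is norm compact in $X^*$.*

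*Proof.* The first claim follows by separating the convex set $(\xi+p(x))(K-x)$ from $-\operatorname{int}C$. The graph of $F$ over $D$ is compact. Since the operators are compact, $(\lambda,\xi)\mapsto\lambda\xi$ is continuous from $\Lambda\times L_c(X,Y)$ to the norm topology of $X^*$. This gives the third claim. It also allows passage to the limit in $\langle\lambda(\xi+p(x)),y-x\rangle\ge0$ for each fixed $y\in K$, which gives the second. □

In particular, $p\mapsto S_{\Lambda'}(p)$ is compact-valued and upper semi-continuous.

**Definition 2.6.** The set $K$ is *smooth* if each $N_K(x)$ lies in a line; for example, $X$ is smooth. Condition $(C_*)$ holds if there is $\eta>0$ such that every $x\in K$ with $\|x\|=R$ admits $y\in D$ with
$$\langle\lambda\xi,y-x\rangle\le-\eta,\quad\forall\lambda\in\Lambda,\ \forall\xi\in F(x).$$
Under $(C_*)$, we call $p$ *small* if $2R\|p\|\sup_{\lambda\in\Lambda}\|\lambda\|<\eta$.

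**Remark 2.7.** Condition $(C_*)$ covers the settings of [16].

(a) It is vacuous if $K$ is bounded and $R$ is large.

(b) Let $\dim X<\infty$ and assume condition $(C_1)$ of [16]: for some $r>0$, each $x\in K$ with $\|x\|>r$ admits $y\in K$ with $\|y\|<\|x\|$ and $\langle\xi,y-x\rangle\in-\operatorname{int}C$ for all $\xi\in F(x)$. Each such $y$ works, with a margin, on a neighborhood of $x$. A finite cover of the sphere therefore gives $(C_*)$ for every $R>r$. If $F$ is upper semi-continuous on some $K^{\bar\delta}$, the same cover works on $K^\delta$ for small $\delta$.

(c) Under the hypotheses of [16, Theorem 3.10 or 4.3], with direction $p_0$, the mapping $F-\varepsilon p_0$ satisfies $(C_*)$ on $K$ or on $K^\delta$, respectively, for large $R$. Indeed, those hypotheses provide $y$ in a fixed bounded set with $\langle\lambda\xi,y-x\rangle\le0$. Moreover, $\sup_\lambda\langle\lambda p_0,x\rangle\to-\infty$ as $\|x\|\to\infty$ in the constraint set, because $p_0$ maps every weak cluster point of $x/\|x\|$ into $-\operatorname{int}C$ [16, Lemmas 2.10 and 3.7].

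## 3 Results for GVVI(F, K) with F Being Perturbed

The first lemma reduces hereditary indecomposability to finding two nearby problems without a common solution. The idea is to switch from one problem to the other across a Bing partition.

**Lemma 3.1.** *Let $Q\subset D$ be closed and suppose $S(p^0)\cap S(p^1)\cap Q=\emptyset$. For every $k$ there is a continuous $\theta:D\to[0,1]$ such that $S(p)\cap Q$ contains no $k$-fork, where $p=(1-\theta)p^0+\theta p^1$.*

*Consequently, if every open ball of $\mathcal P$ contains $p^0,p^1$ with $S(p^0)\cap S(p^1)=\emptyset$, then $S(p)$ is hereditarily indecomposable for typical $p$.*

*Proof.* Lemma 2.2(i) gives disjoint open sets $W_i\supset S(p^i)\cap Q$ such that $P=D\setminus(W_0\cup W_1)$ is hereditarily indecomposable. By compactness of the family of $k$-forks, some open neighborhood $V$ of $P$ contains no $k$-fork.

The sets $W_0\setminus V$ and $W_1\setminus V$ are closed and disjoint. Choose $\theta=1$ on the first and $\theta=0$ on the second. If $x\in Q\cap W_0\setminus V$, then $p(x)=p^1(x)$ and $x\notin S(p^1)$, so $x\notin S(p)$. The same argument applies to $W_1\setminus V$. Hence $S(p)\cap Q\subset V$.

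For the last statement, the set of $p$ for which $S(p)$ contains a $k$-fork is closed by Lemma 2.5. The first part, with $Q=D$, shows that it contains no ball. □

The next two lemmas bound the dimension from above and from below.

**Lemma 3.2.** *Let $F$ be single-valued, $\dim Y<\infty$, and $\Lambda'\subset\Lambda$ a compact convex set of dimension $j$. Then $\dim S_{\Lambda'}(p)\le j$ for typical $p$.*

*Proof.* Let $\mathcal O_k$ be the set of $p$ for which $S_{\Lambda'}(p)$ is covered by finitely many open subsets of $D$ of diameter less than $1/k$, no $j+2$ of which have a common point. This set is open, and it suffices to prove that it is dense.

By a partition of unity and the Stone–Weierstrass theorem, $F+p$ is a uniform limit on $D$ of mappings $x\mapsto g(\pi x)\circ\pi$. Here $\pi:X\to\mathbb R^N$ is a bounded linear surjection and $g:\mathbb R^N\to L(\mathbb R^N,Y)$ is polynomial. By adding coordinates to $\pi$, we may assume that its fibers in $D$ have diameter less than $1/k$. Let $\Pi$ be the Euclidean projection onto the closure of $\pi(K)$, and consider the normal map [20]
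$$\Phi(z,\lambda)=\lambda g(\Pi z)+z-\Pi z,\qquad(z,\lambda)\in\mathbb R^N\times\Lambda'.$$
It is locally Lipschitz. By the coarea inequality [5], $\Phi^{-1}(q)$ has locally finite $\mathcal H^j$-measure for almost every $q\in\mathbb R^N$.

Take such a $q$ near zero, and define $p'$ by $(F+p')(x)=(g(\pi x)-e\otimes q)\circ\pi$. Suppose $x$ has a weight $\lambda\in\Lambda'$ for $p'$. Then $z=\pi x-\lambda g(\pi x)+q$ satisfies $\Pi z=\pi x$ and $\Phi(z,\lambda)=q$. So the compact set $\pi(S_{\Lambda'}(p'))$ lies in a Lipschitz image of $\Phi^{-1}(q)$, and it has dimension at most $j$. Pulling back a sufficiently fine cover by $\pi$ shows that $p'\in\mathcal O_k$. □

The following lemma is a form of Browder's continuation theorem [3].

**Lemma 3.3.** *Assume $(C_*)$ and let $p$ be small. Let $\Delta\subset\Lambda$ be a $j$-simplex such that each $x\in T=S_\Delta(p)$ has only one weight $\omega(x)$ in $\Delta$. Then $\omega$ is continuous, every continuous $\varphi:T\to\Delta$ agrees with $\omega$ at some point, and $\dim T\ge j$.*

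*Proof.* The map $\omega$ has closed graph, so it is continuous. Extend $\varphi$ continuously to a map $D\to\Delta$, and apply Lemma 2.4 to $G(x)=\varphi(x)(F(x)+p(x))$. By $(C_*)$ and the smallness of $p$, the resulting point satisfies $\|x\|<R$. By convexity, its inequality then holds for all $y\in K$. Thus $\varphi(x)$ is a weight of $x$, so $x\in T$ and $\varphi(x)=\omega(x)$. In particular, $T\ne\emptyset$.

Suppose $j\ge1$ and $\dim T\le j-1$. Identify $\Delta$ with a Euclidean ball centered at zero. The restriction of $\omega$ to $\omega^{-1}(\partial\Delta)$ extends to a map $\psi:T\to\partial\Delta$. Then $\varphi=-\psi$ agrees with $\omega$ nowhere, a contradiction. □

**Theorem 3.4.** *Let $K$ be smooth and assume $(C_*)$.*

(i) *If $\dim X=\infty$, then $\dim S(p)\ge\dim Y-1$ for typical small $p$. In particular, $S(p)$ is infinite dimensional when $Y$ is.*

(ii) *If $F$ is single-valued and $m=\dim Y$ is finite and at most $\dim X$, then $\dim S(p)=m-1$ for typical small $p$.*

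*Proof.* (i) Fix a finite $m\le\dim Y$. Choose linearly independent $\lambda_1,\dots,\lambda_m\in\Lambda$ and biorthogonal vectors $y_1,\dots,y_m\in Y$. Let $\Delta$ be the convex hull of the $\lambda_i$. For each $k$, the set of $p$ for which some point has two weights in $\Delta$ at distance at least $1/k$ is closed. We show that it has empty interior.

The span of $\Gamma_p$ and finitely many further vectors is $\sigma$-compact, so it is a proper subspace of $X^*$. Hence there are arbitrarily short vectors $w_1,\dots,w_m\in X^*$ that are linearly independent modulo $\operatorname{span}\Gamma_p$. Put $p'=p+\sum y_i\otimes w_i$. If $\sum t_i\lambda_i$ and $\sum t_i'\lambda_i$ are weights in $\Delta$ of one point $x$ for $p'$, then
$$\gamma+\sum t_iw_i,\quad\gamma'+\sum t'_iw_i\ \in-N_K(x)\qquad\text{for some }\gamma,\gamma'\in\Gamma_p.$$
By smoothness these two vectors are linearly dependent. So $t$ and $t'$ are proportional, and therefore equal.

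Thus weights in $\Delta$ are unique for typical $p$, and Lemma 3.3 gives $\dim S(p)\ge m-1$.

(ii) The upper bound is Lemma 3.2. For the lower bound, let $L=\{\mu\in Y^*\mid\mu(e)=0\}$. Call $x$ *regular* for $p$ if $\mu(F+p)(x)\notin N_K(x)$ for all $\mu\in L\setminus\{0\}$. By smoothness, this says that the induced map $L\to X^*/\operatorname{span}N_K(x)$ is injective. Hence a regular point has at most one weight. Regularity is an open condition on $(p,x)$, since the unit sphere of $L$ is compact.

Fix $\lambda_0\in\Lambda$. Let $\mathcal O$ be the open set of $p$ for which all points of $S_{\{\lambda_0\}}(p)$ are regular. We claim that $\mathcal O$ is dense. By Lemma 3.2, we may start from $p$ with $\dim S_{\{\lambda_0\}}(p)\le0$. Adding a perturbation with values in $L_c(X,\ker\lambda_0)$ does not change this set.

For $q\in L_c(X,\ker\lambda_0)$, the map $\mu\mapsto\mu q$ is an arbitrary linear map $L\to X^*$, and $\dim L\le\dim X-1$. So each point $x$ is regular for $p+q_x$ with some arbitrarily short constant $q_x$ of this kind, and so are the nearby points. Split $S_{\{\lambda_0\}}(p)$ into finitely many disjoint closed pieces, on each of which one $q_x$ works. Interpolating these constants by a partition of unity proves the claim.

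If $p\in\mathcal O$, then by Lemma 2.5 every point with a weight close to $\lambda_0$ is regular. Apply Lemma 3.3 to an $(m-1)$-simplex $\Delta\subset\Lambda$ close to $\lambda_0$. □

For the remainder of this section, $X=K=\mathbb R^n$ is Euclidean, $Y=\mathbb R^m$, $C=\mathbb R^m_+$, $e=(1,\dots,1)$, and $F$ is single-valued. Subscripts denote rows. Thus $x\in D$ belongs to $S(p)$ exactly when $0\in\operatorname{co}\{(F+p)_i(x)\mid 1\le i\le m\}$.

**Theorem 3.5.** *If $m\le n$, then $S(p)$ contains no arc for typical $p$.*

*Proof.* Fix a nonempty intersection $Q$ of $D$ with a closed rational ball. Fix sets $I,J$ of row and column indices with $|I|=|J|<m$, and indices $i\notin I$, $j\notin J$. Write $G=F+p$. On the open set of $p$ for which the submatrix $G_{IJ}$ is invertible throughout $Q$, define
$$\Sigma(p)=G_{ij}-G_{iJ}G_{IJ}^{-1}G_{Ij}\in C(Q,\mathbb R).$$
For $I=J=\emptyset$ this means $G_{ij}$. The map $\Sigma$ is continuous. It is also open, since adding a function to $G_{ij}$ adds the same function to $\Sigma(p)$. By Lemma 2.2(iii), a typical $p$ therefore has the following property: for each of the countably many choices above for which $\Sigma(p)$ is defined, its zero set is hereditarily indecomposable.

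Suppose that for such a $p$ the set $S(p)$ contains an arc. Take a point of the arc where the rank of $G$ is largest; this rank is less than $m$. Choose a nonzero minor $G_{IJ}$ of that size, and a neighborhood $Q$ of the point on which the minor does not vanish. Since $|I|<m\le n$, there are $i\notin I$ and $j\notin J$. On a subarc inside $Q$ the rank equals $|I|$, so $\Sigma(p)$ vanishes there. This is a contradiction. □

To produce forks that survive all perturbations, we use singular cohomology with integer coefficients and Thom classes [18].

**Lemma 3.6.** *Let $U$ and $U'$ be the unit disc and sphere bundles of an oriented Euclidean vector bundle $E$ of rank $c\ge1$ over a point or a sphere. Let $J$ be a closed ball, $j_0\in J$ and $T=U\times J$. Let $\tau\in H^c(T,U'\times J)$ be the pullback of the Thom class.*

*Let $\sigma:T\to E$ be continuous, with $\sigma(v,j)$ in the fiber of $v$ and $|\sigma(v,j)-v|<1/2$. Let $Z$ be the zero set of $\sigma$, and $Z^*$ the union of the components of $Z$ that meet $U\times\{j_0\}$. Then for every open $W\supset Z^*$ there is a compact set $Z_0\subset Z\cap W$ such that $\tau$ comes from $H^c(T,T\setminus Z_0)$.*

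*Proof.* No component of $Z$ meets both $U\times\{j_0\}$ and $Z\setminus W$. So $Z$ is a disjoint union of compact sets $Z_0\subset W$ and $Z_1$, where $Z_1$ misses $U\times\{j_0\}$. By the Mayer–Vietoris sequence,
$$H^c(T,T\setminus Z)=H^c(T,T\setminus Z_0)\oplus H^c(T,T\setminus Z_1).$$
Write the pullback of the Thom class by $\sigma$ as $\tau_0+\tau_1$ accordingly. Its image in $H^c(T,U'\times J)$ is $\tau$, because the linear homotopy from $\sigma(v,j)$ to $v$ has no zero on $U'\times J$.

The image of $\tau_1$ restricts to zero on $(U,U')\times\{j_0\}$. This restriction is an isomorphism, so the image of $\tau_1$ is zero. Hence $\tau$ is the image of $\tau_0$. □

**Theorem 3.7.** *Let $m\ge2$.*

(i) *Suppose that $n\ge2m-2$, or that $n=2m-3$ and $m$ is odd. Then for every continuous $F$, the set $S(p)$ is hereditarily indecomposable for typical $p$.*

(ii) *For every other pair $(n,m)$, there are a continuous $F$ satisfying $(C_1)$ with $r<R$ and a number $\varepsilon>0$ such that $S(p)$ is not hereditarily indecomposable for any $p$ with $\|p\|<\varepsilon$.*

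*Proof.* Put $c=n-m+1$.

(i) The hypothesis implies $m\le n$. For an open rational ball $O\subset\mathbb R^n$, let $O'$ be the concentric closed ball of half the radius. Let $\mathcal N(O,k)$ be the set of $p$ such that $S(p)$ contains a $k$-fork $(A,B)$ disjoint from $O$ and a continuum $A^+\supset A$ meeting $O'$. This set is closed.

If $S(p)$ is not hereditarily indecomposable, then $p$ lies in some $\mathcal N(O,k)$. Indeed, take intersecting continua $A^+,B\subset S(p)$, neither containing the other. Choose $O$ so that $O'$ meets $A^+$ and $\overline O$ misses $B$. Let $A$ be a component of $A^+\setminus O$ that meets $B$. Then $A$ meets $\partial O$, so $A\not\subset B$, and clearly $B\not\subset A$.

It remains to show that $\mathcal N(O,k)$ has empty interior. By transversality, every open ball of $\mathcal P$ contains a point $p^0$ such that $F+p^0$ is the restriction of a smooth map $G$ on $\mathbb R^n$ transverse to all rank strata. Matrices of rank at most $m-2$ have codimension $2(n-m+2)>n$, so $G$ has rank at least $m-1$ everywhere. The points of rank $m-1$ form a manifold of dimension $n-c=m-1$. Its open subset
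$$M=\{x\mid0\in\operatorname{aff}\{G_1(x),\dots,G_m(x)\}\}$$
contains $S(p^0)$. On $M$, the vectors $G_2-G_1,\dots,G_m-G_1$ form a basis of the row space of $G$. Their orthogonal complement is a vector bundle $E$ of rank $c$.

Let $M_b$ be the union of the compact components of $M$ that miss $O$. Form $M'$ from $M\setminus M_b$ by deleting one point of $O$ from each compact component. Then $M'$ has no compact component, so it has the homotopy type of a complex of dimension at most $m-2$ [25]. We claim that $E$ has a nowhere zero section $w$ over $M'$.

If $n\ge2m-2$, the rank $c$ exceeds $m-2$ and there is no obstruction. Otherwise $c=m-2$ is odd. Orthonormalizing the basis gives a map from $M'$ to the Stiefel manifold $V_{m-1}(\mathbb R^n)$. This manifold fibers over the $c$-connected manifold $V_{m-2}(\mathbb R^n)$ with fiber $\mathbb S^c$. So the map is homotopic to a map into one fiber, and $E|_{M'}$ is a pullback of the tangent bundle of $\mathbb S^c$. That bundle has a nowhere zero section because $c$ is odd. The claim follows.

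The sets $S_b=S(p^0)\cap M_b$ and $S_g=S(p^0)\setminus M_b$ are compact and disjoint. Choose disjoint closed neighborhoods $Q_b,Q_g$ of them in $D$, with $Q_b\cap O'=\emptyset$, and put $Q=Q_g\setminus O$. Then $S(p^0)\cap Q\subset M'$. Extend $w$ continuously from this compact set to $D$, and put $p^1=p^0+t\,e\otimes w$ with $t>0$.

For $x\in S(p^0)\cap Q$ and $\lambda\in\Lambda$, we have $\lambda G(x)+tw(x)\ne0$, since $w(x)\ne0$ is orthogonal to the rows of $G(x)$. Hence $S(p^0)\cap S(p^1)\cap Q=\emptyset$. Lemma 3.1 gives $p$ with $\|p-p^0\|\le\|p^1-p^0\|$ such that $S(p)\cap Q$ contains no $k$-fork.

If $t$ is small enough, $p$ lies in the given ball and $S(p)\subset Q_b\cup Q_g$. A continuum in $S(p)$ that meets $O'$ then lies in $Q_g$, and so does any continuum in $S(p)$ that meets it. A fork as in the definition of $\mathcal N(O,k)$ would therefore lie in $Q$. Hence $p\notin\mathcal N(O,k)$.

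(ii) We define $F$ on a compact set $T$ embedded in the open ball of radius $R/2$. We then extend it continuously so that $F_i(x)=x$ for $|x|\ge R/2$ and all $i$. Condition $(C_1)$ holds with $r=R/2$ and $y=0$.

(a) $m>n$. Let $T$ be a ball, and let $F$ be constant on $T$ with $0$ in the interior of the convex hull of its rows. Then $T\subset S(p)$ whenever $\|p\|$ is small enough.

In the remaining cases $4\le m\le n$. Write $\mathbb R^n=\mathbb R^{c+1}\times\mathbb R^{m-2}$. Let $b_1,\dots,b_{m-2}$ be the standard basis of the second factor and $b=\sum b_j$. Given continuous maps $g_1,g_2:T\to\mathbb R^{c+1}$, set
$$F_1=(g_1,b),\qquad F_2=(g_2,b),\qquad F_{2+j}=(0,-b_j),\quad1\le j\le m-2.$$
Let $G=F+p$ with $\|p\|$ small enough. For $i=1,2$ there are unique continuous coefficients $\alpha_{ij}$ on $T$, close to $1$, such that
$$G_i+\sum_j\alpha_{ij}G_{2+j}=(h_i,0).$$
Moreover, $h_i\to g_i$ uniformly as $\|p\|\to0$. Since the $\alpha_{ij}$ are positive,
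$$0\in[h_1(x),h_2(x)]\quad\Longrightarrow\quad x\in S(p).\tag{3.1}$$

(b) $m\le n\le2m-4$. Then $2c+2\le n$, so $T=U\times U$ embeds in $\mathbb R^n$, where $U$ is the unit ball of $\mathbb R^{c+1}$. Put $g_1(u,v)=u$ and $g_2(u,v)=v$, and assume $|h_i-g_i|<1/2$.

Fix $a\in\partial U$. Let $Z_1^*$ be the union of the components of $h_1^{-1}(0)$ that meet $U\times\{a\}$. Let $Z_2^*$ be the union of the components of $h_2^{-1}(0)$ that meet $\{a\}\times U$. Both sets are compact.

Suppose that they are disjoint, and apply Lemma 3.6 to disjoint neighborhoods of them. The generators of $H^{c+1}(T,\partial U\times U)$ and $H^{c+1}(T,U\times\partial U)$ then come from classes supported on disjoint compact sets. So their cup product vanishes. But this product generates $H^{2c+2}(T,\partial T)\cong\mathbb Z$, a contradiction.

Hence some component $A\subset Z_1^*$ meets some component $B\subset Z_2^*$. By (3.1), both lie in $S(p)$. The set $A$ has a point with $|v|=1$, while $|v|<1/2$ on $B$. So $A\not\subset B$, and by symmetry $B\not\subset A$.

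(c) $m\le n=2m-3$ and $m$ is even. Then $n=2c+1$ and $c=m-2$ is even. Let
$$U=\{(u,v)\in\mathbb S^c\times\mathbb R^{c+1}\mid v\perp u,\ |v|\le1\}$$
be the unit disc bundle of the tangent bundle of $\mathbb S^c$, and let $T=U\times[-1,1]$. The map $(u,v,t)\mapsto(u,v+tu)$ embeds $T$ in $\mathbb S^c\times\mathbb R^{c+1}$, which is homeomorphic to an open subset of $\mathbb R^{2c+1}$.

Put $g_1=v+u$ and $g_2=v-u$. For $\|p\|$ small enough, the segment $[h_1,h_2]$ meets the hyperplane $u^\perp$ in exactly one point $\sigma(u,v,t)$. This point depends continuously on $(u,v,t)$ and satisfies $|\sigma-v|<1/2$. By (3.1), the zero set $Z$ of $\sigma$ lies in $S(p)$.

Let $Z_-^*$ be the union of the components of $Z\cap\{t\le0\}$ that meet $\{t=-1\}$. Let $Z_+^*$ be the union of the components of $Z\cap\{t\ge0\}$ that meet $\{t=1\}$. Suppose these compact sets are disjoint. Apply Lemma 3.6 with $J=[-1,0]$ and with $J=[0,1]$, and restrict to $t=0$. The Thom class $\tau\in H^c(U,U')$ then comes from each of two classes with disjoint supports, so $\tau\smile\tau=0$. But $\tau\smile\tau$ is $\chi(\mathbb S^c)=2$ times a generator of $H^{2c}(U,U')\cong\mathbb Z$, a contradiction.

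So a component $A\subset Z_-^*$ meets a component $B\subset Z_+^*$. The values of $t$ show that neither contains the other. □

**Corollary 3.8.** *Let $m=2\le n$ and assume $(C_*)$. For typical small $p$, some component of $S(p)$ is a pseudo-arc containing a zero of $F_1+p_1$ and a zero of $F_2+p_2$.*

*Proof.* Since $2n>n$, the matrix $G=F+p$ vanishes nowhere on $D$ for an open dense set of $p$. For such $p$ the weights are unique. Identify $\Lambda$ with $[0,1]$, so that $\omega^{-1}(0)$ and $\omega^{-1}(1)$ are the zero sets of $G_1$ and $G_2$.

Some component $A$ of $S(p)$ meets both zero sets. Otherwise there would be a locally constant $\varphi:S(p)\to\{0,1\}$ equal to $1$ on the first and to $0$ on the second, contrary to Lemma 3.3. The continuum $A$ is nondegenerate, and it is hereditarily indecomposable for typical $p$ by Theorem 3.7. By Lemma 2.2(ii), it remains to prove that $A$ is typically chainable.

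Let $\mathcal O_k$ be the set of small $p$ such that every continuum in $S(p)$ containing a zero of $G_1$ maps continuously into $[0,1]$ with fibers of diameter less than $1/k$. Such a map extends, with the same property, to a neighborhood of the continuum. By Lemma 2.5 and compactness of the space of continua in $D$, the set $\mathcal O_k$ is therefore open.

By Sard's theorem, for a dense set of small $p$, the map $G$ is smooth and nowhere zero, and $0$ is a regular value of $G_1$, of $G_2$ and of $(x,t)\mapsto(1-t)G_1(x)+tG_2(x)$. By $(C_*)$, the zero set of the last map in $D\times[0,1]$ is then a compact one-dimensional manifold, whose boundary consists of its points with $t\in\{0,1\}$. It projects homeomorphically onto $S(p)$. Each component containing a zero of $G_1$ is thus an arc, and $p\in\mathcal O_k$. Hence $\mathcal O_k$ is dense among the small perturbations. □

**Remark 3.9.** In the unconstrained single-valued case, these results complement the nonemptiness given by [16, Theorem 3.4] with a description of the typical solution set. The inequality $n>2m-4$, which excludes matrices of corank two, is familiar from the smooth theory [8]. The obstruction in case (c) is different: the unperturbed solution set in $T$ is the manifold $\mathbb S^c\times[-1,1]$, and the obstruction is an Euler class. It first occurs for four criteria in $\mathbb R^5$.

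## 4 Results for GVVI(F, K) with F and K Being Perturbed Simultaneously

We return to general $X$, $Y$ and $K$. An edge of $K$ can carry an arc of solutions that no small perturbation of $F$ removes.

**Example 4.1.** Let $X=\mathbb R\times X_0$ be a Hilbert space and $f\in X_0$ a unit vector. Put
$$K=\mathbb R\times\{z\in X_0\mid\|z\|\le2\langle f,z\rangle\}.$$
Take $Y=\mathbb R^2$, $C=\mathbb R^2_+$, and the constant rows $F_1=(1,f)$ and $F_2=(-1,f)$. If each row is perturbed by less than $1/2$, some convex combination of the rows equals $(0,f')$ with $\|f'-f\|<1/2$. This functional is nonnegative on $K$ and vanishes on $\mathbb R\times\{0\}$. Hence $S(p)$ contains the segment $[-R,R]\times\{0\}$.

For smooth constraint sets in sufficiently high dimension, this cannot happen.

**Theorem 4.2.** *Let $K$ be smooth, and suppose that one of the following holds:*

(a) *$\dim X=\infty$;*

(b) *$F$ is single-valued and $2\dim Y\le\dim X<\infty$.*

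*Then $S(p)$ is hereditarily indecomposable for typical $p$.*

*Proof.* We verify the hypothesis of the second part of Lemma 3.1.

(a) Let $p\in\mathcal P$. As in the proof of Theorem 3.4(i), there are arbitrarily short $w^0,w^1\in X^*$ that are linearly independent modulo $\operatorname{span}\Gamma_p$. Put $p^i=p+e\otimes w^i$. If $x\in S(p^0)\cap S(p^1)$, then $-N_K(x)$ contains $\gamma^0+w^0$ and $\gamma^1+w^1$ for some $\gamma^0,\gamma^1\in\Gamma_p$. These vectors are linearly independent, which contradicts smoothness.

(b) Put $m=\dim Y$ and $n=\dim X$. By Lemma 3.2, every open ball of $\mathcal P$ contains $p^0$ with $\dim S(p^0)\le m-1$. For $x\in S(p^0)$, let
$$\psi(x)=-\{\lambda(F+p^0)(x)\mid\lambda\in\Lambda\}-N_K(x).$$
This mapping has closed graph. Each value lies in an affine subspace of dimension at most $m$, and $m<n-(m-1)$. Lemma 2.3 gives an arbitrarily small continuous $w$ on $S(p^0)$ with $w(x)\notin\psi(x)$. Extend $w$ to $D$ without increasing its norm, and put $p^1=p^0+e\otimes w$. No point of $S(p^0)$ has a weight for $p^1$, so $S(p^0)\cap S(p^1)=\emptyset$. □

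**Corollary 4.3.** *Suppose that the norm of $X$ is Gâteaux differentiable away from zero. Let $K$ be any nonempty closed convex set and $\delta>0$. Let $F$ be completely upper semi-continuous on $K^\delta$ with nonempty compact convex values, and define $\mathcal P$ and $S(p)$ with $K^\delta$ in place of $K$. Assume (a) or (b) of Theorem 4.2.*

(i) *For typical $p$, the set $S(p)$ is hereditarily indecomposable.*

(ii) *If $(C_*)$ holds on $K^\delta$, then for typical small $p$ and every finite $m\le\dim Y$, the set $S(p)$ contains a hereditarily indecomposable continuum of dimension at least $m-1$. If $F$ is single-valued and $\dim Y<\infty$, then $\dim S(p)=\dim Y-1$.*

*Proof.* The set $K^\delta$ is convex, and it is closed by reflexivity. Let $x=z+u$ with $z\in K$ and $\|u\|\le\delta$. Since $z+\bar{\mathbf B}_\delta\subset K^\delta$, we have $N_{K^\delta}(x)\subset N_{\bar{\mathbf B}_\delta}(u)$, and the latter cone is $\{0\}$ or a ray. So $K^\delta$ is smooth. Now apply Theorems 4.2 and 3.4, and pass to a component of $S(p)$. □

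**Remark 4.4.** By Remark 2.7, part (ii) applies in the settings of [16, Theorems 4.1 and 4.3], provided that the additional assumptions on $X$, $Y$ and $F$ in Corollary 4.3 hold. For $\dim Y\ge2$, a typical small perturbation then has uncountably many solutions, and no two of them are joined by a path in $S(p)$. This includes norm-continuous paths, since these are weakly continuous.

If the constraint set is a ball centered at zero in an infinite dimensional Hilbert space, the choice of topology does not matter. Indeed, $0\notin\Gamma_p$ for an open dense set of $p$, because $\Gamma_p$ is compact and is translated by $w$ when $e\otimes w$ is added to $p$. For such $p$, the set $S(p)$ lies on the bounding sphere, where the weak and norm topologies agree.

## 5 Conclusion

We have described typical solution sets for the continuous perturbations used in [16]. For unconstrained single-valued problems ordered by $\mathbb R^m_+$, we determined all pairs $(n,m)$ for which these sets are always hereditarily indecomposable. In infinite dimensional separable reflexive spaces with a smooth norm, enlarging the constraint set by a ball always makes them so. Coercivity meanwhile keeps their dimension at least $\dim Y-1$ for small perturbations.

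We do not claim that the bound in Theorem 4.2(b) is sharp. Nonsmooth constraint sets, and perturbations restricted to gradients, are not classified here.
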